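\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\def\cA{\mathcal{A}}
\def\cT{\mathcal{T}}
\def\depth{\mathtt{d}}
\def\err{\mathtt{err}}
\def\coin{\mathtt{coin}}
\def\bit{\mathtt{bit}}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The error of cover context-free grammars\\ beyond their depth bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cover of a context-free grammar $G$ with respect to $\ell$ has the same
structural descriptions as $G$ up to depth $\ell$. We ask on what fraction of
the structural descriptions with depth at most $j$ a cover is wrong, as $j$
tends to infinity. We answer this question for every expansive grammar $G$,
that is, whenever some useful nonterminal derives two copies of itself. The
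possible lower and upper limits of the error are exactly those of computable
sequences in $[0,1]$. Thus the limiting error can be any limit-computable number
in $[0,1]$, and deciding whether the error tends to zero is $\Pi^0_3$-complete,
even when $G$ is fixed and the cover is given by a deterministic tree automaton.
In particular, it is $\Pi^0_3$-complete to decide whether a regular tree
language has density zero by depth. For density by size, this problem is known
to be decidable in linear time.
\end{abstract}

\section{Introduction}

Angluin's algorithm \cite{Angluin} learns a finite automaton from membership and
equivalence queries. Sakakibara \cite{Sak} carried it over to context-free
grammars (CFGs) by letting the queries refer to structural descriptions, which
are derivation trees with the nonterminals erased. When only short words matter,
one can settle for a cover automaton \cite{CSY}, which has to be right only up
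to a given length, and Ipate \cite{Ipate} showed how to learn one. Marin and
Istrate \cite{MI} combined these ideas. Their algorithm $LA^\ell$ learns a
{\em cover CFG}, which agrees with the unknown grammar on all structural
descriptions with depth at most $\ell$.

A cover is often recursive, and then it also generates arbitrarily deep trees.
How often is it wrong on them? One can decide whether it is ever wrong, but a
single mistake says little about its quality. The measure suggested by the
definition of a cover is the fraction of structural descriptions with depth at
most $j$ on which the two grammars disagree. This {\em error} is zero for
$j\le\ell$, and we want to know what it does as $j$ grows. The corresponding
questions for words, and for trees counted by size, have well-behaved answers
\cite{Berstel,Woods,ES}. To our knowledge the question for depth has not been
studied.

In this paper we answer it for all expansive grammars. These include the usual
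grammars of arithmetic expressions and of nested lists. Our main result
(Theorem~\ref{main}) says that, for every expansive $G$, every $\ell$, and every
computable sequence in $[0,1]$, some cover of $G$ has an error with the same
lower and upper limit as that sequence. The error is itself a computable
sequence, so this describes its lower and upper limits completely. It follows
that no algorithm can tell a cover which is almost always right from one which
is almost always wrong, even when it is given both grammars. This remains true
for the minimal covers returned by $LA^\ell$.

The closest earlier result is Moosbrugger's recent theorem \cite{Moos} that
positivity is undecidable for polynomial recurrences. There the recurrence is
designed freely. Here the set of trees is dictated by $G$, we may only colour it
with a finite automaton, and we must control the limiting proportion of a
colour.

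Section~\ref{prelim} fixes the notation, and Sect.~\ref{known} recalls what is
known about densities. In Sect.~\ref{constr} we construct the cover. In
Sect.~\ref{analysis} we determine its error and derive the consequences. The
longer proofs are in the appendix.

\section{Preliminaries}
\label{prelim}
Logarithms are in base 2. We use the classes $\Pi^0_1$ and $\Pi^0_3$ of the
arithmetical hierarchy \cite{Rogers}. A real number is {\em limit-computable} if
it is the limit of a computable sequence of rationals.

\subsection*{Structural descriptions and tree automata}
We follow the conventions of \cite{MI}. {\em Terms} are built from a finite
nonempty set $\Sigma$ of terminals and one symbol $\sigma$, which has a finite
set of positive arities. The largest arity is $d$. The {\em depth} $\depth(t)$
of a term is the largest length of a position in $t$, so terminals have depth 0.
For a set $L$ of terms, $L_{[j]}:=\{t\in L\mid\depth(t)\le j\}$.

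All grammars are $\epsilon$-free. The {\em structural description} of a
derivation tree is obtained by relabelling its inner nodes with $\sigma$. We
write $K(G)$ for the set of structural descriptions of the derivation trees of
$G$.

A deterministic bottom-up tree automaton (DFTA) assigns a state to every term of
positive depth, and accepts the term if this state is final. We call this state
the {\em type} of the term; a terminal is its own type. The type of
$\sigma(t_1,\ldots,t_m)$ is a function of the types of $t_1,\ldots,t_m$. Every
set $K(G)$ is accepted by a DFTA, and from a DFTA $\cA$ one can compute a grammar
$G(\cA)$ such that $K(G(\cA))$ is the language of $\cA$ \cite{Sak}.

\subsection*{Covers and their error}
A grammar $G'$ is a {\em cover} of $G$ with respect to $\ell$ if
$K(G')_{[\ell]}=K(G)_{[\ell]}$. A {\em deterministic cover tree automaton}
(DCTA) of $G$ is a DFTA $\cA$ such that $G(\cA)$ is a cover of $G$.

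\begin{definition}[error]
The error between $G$ and $G'$ at depth $j$ is
$$\err_j(G,G'):=\frac{|K(G)_{[j]}\mathbin{\triangle}K(G')_{[j]}|}
{|K(G)_{[j]}\cup K(G')_{[j]}|},$$
or $0$ if the denominator is $0$.
\end{definition}
In our construction $K(G')\subseteq K(G)$, so the error is simply the fraction
of $K(G)_{[j]}$ that $G'$ does not generate.

\begin{definition}[expansive grammar]
A grammar is expansive if one of its derivation trees has three nodes with the
same nonterminal, two of which are incomparable and lie below the third.
\end{definition}

\section{Densities of regular languages}
\label{known}
The fraction of words of length $j$ accepted by a finite automaton is governed
by a finite Markov chain. It converges along residue classes, with rational
limits \cite{Berstel}. For random rooted trees with a given number of nodes,
Woods \cite{Woods} proved a limit law for monadic second-order properties.
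Eickmeyer and Schindling \cite{ES} showed that a regular language of labelled
binary trees has density zero by size exactly when it has a forbidden subtree.
They decide this in linear time from a deterministic automaton.

Counting by depth leads to nonlinear recurrences.
\begin{example}
\label{ex1}
Let $\sigma$ be binary and $\Sigma=\{a,b\}$. The number of terms with depth at
most $j$ satisfies $T_{j+1}=2+T_j^2$, and the number of those without $b$
satisfies $T'_{j+1}=1+(T'_j)^2$. Hence the fraction $p_j$ of terms that contain
$b$ satisfies $p_{j+1}=1-(1-p_j)^2+O(1/T_{j+1})$.
\end{example}
In the same way, every DFTA over binary terms induces a slightly perturbed
quadratic map of a simplex. Zakharevich \cite{Zak} showed that even the time
averages of a quadratic map of a simplex can diverge.

Moosbrugger \cite{Moos} associates with a two-counter machine a polynomial map
over the integers and an initial point, so that the machine halts if and only if
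one coordinate of the orbit ever exceeds another. His simulation acts on the
lengths of unbounded integers. Since numbers of terms obey polynomial
recurrences, his theorem is a close relative of Theorem~\ref{decide}(a) below,
and we claim no priority for the undecidability of comparing two such numbers.
What we add is that the set of terms can be that of {\em any} fixed expansive
grammar, and that the limiting proportions can be prescribed.

\section{Covers with a prescribed error}
\label{constr}
From now on $G$ is a fixed expansive grammar, and types refer to a fixed DFTA
$\cA$ for $K(G)$. We are given $\ell$ and a program for a sequence
$r_1,r_2,\ldots$ of rationals in $[0,1]$.

The cover will attach finitely many bits to every term. No single term can store
an unbounded counter in these bits. However, the {\em probability} that a random
term has a certain bit set can be close to $4^{-n}$, and can thus store $n$. We
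first show that a random term has many independent subterms whose bits can be
sampled. We then use such samples to run a machine on the probabilities.

\subsection{Random structural descriptions}
Let $\cT_q(j)$ be the set of terms of type $q$ with depth at most $j$. Put
$N_q(j):=|\cT_q(j)|$ and $f_q(j):=\log N_q(j)$, where $\log 0=-\infty$.

\begin{definition}
A type $q'$ is {\bf below} $q$ if some term of type $q$ has a subterm, possibly
itself, of type $q'$. A state $e$ is {\bf branching} if some term of type $e$
has subterms of type $e$ at two incomparable positions. A type is {\bf rich} if
a branching state is below it, and {\bf poor} otherwise.
\end{definition}
The relation ``below'' is transitive, because a subterm can be replaced by any
term of the same type. Hence all subterms of a term of poor type have poor type.

Parts (a) and (b) of the next lemma are a growth gap of a familiar kind; compare
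Mestel \cite{Mestel}. We also need the regularity of growth in part (c).
\begin{lemma}
\label{growth}
Some final state of $\cA$ is rich. There are integers $j_0\ge c\ge1$, a rational
$\beta>1$, and a polynomial $P$ with nonnegative integer coefficients such that
\begin{enumerate}
\item[(a)] $f_q(j)\le P(j)$ if $q$ is poor and $j\ge0$;
\item[(b)] $f_q(j)\ge\beta^j$ if $q$ is rich and $j\ge j_0$;
\item[(c)] $f_{q'}(j-c)\le f_q(j)/2$ if $q$ is rich, $q'$ is below $q$, and
$j\ge j_0$.
\end{enumerate}
\end{lemma}

Given $h$, the {\em top} of a term is obtained by replacing every subterm at a
position of length $h$ with a leaf labelled by its type. The terms of
$\cT_q(j+h)$ with a given top arise by substituting an arbitrary element of
$\cT_{q'}(j)$ for each such leaf with label $q'$. Therefore:
\begin{itemize}
\item[$(*)$] Conditionally on the top of a uniformly random term of
$\cT_q(j+h)$, its subterms at positions of length $h$ are independent, and each
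is uniform in its set $\cT_{q'}(j)$.
\end{itemize}
Given $M$ and $h$, a term is {\em wide} if at least $M$ of its positions of
length $h$ carry subterms of rich type. This depends only on the top. Put
$\varepsilon_j:=2^{-\beta^j/4}$.

\begin{lemma}
\label{wide}
From $M$ one can compute $h\ge3c$ and $j_1\ge j_0+h$ with the following
property. If $q$ is rich and $j\ge j_1$, then a uniformly random term of
$\cT_q(j)$ is wide with probability at least $1-\varepsilon_j$.
\end{lemma}

\subsection{Timer networks}
A number stored in a probability slowly loses precision. We therefore use a
machine which empties and rewrites all its registers again and again.

\begin{definition}[timer network]
A timer network has finitely many integer {\bf timers} $\theta_i$ and finitely
many {\bf control bits}. The control bits include an output $y$ and a
{\bf command} $u_i$ for every timer. At time $0$, $\theta_i=-2$ and $u_i=1$ for
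all $i$, and the other control bits have given values. Then
$$\theta_i(\tau+1)=\begin{cases}
\max\{\theta_i(\tau),0\}+1&\text{if }u_i(\tau)=1\quad\text{(up)},\\
\theta_i(\tau)-1&\text{if }u_i(\tau)=0\quad\text{(down)}.
\end{cases}$$
The {\bf signal} $x_i(\tau)$ is $1$ if $\theta_i(\tau)\le0$, and $0$ otherwise.
The control bits at time $\tau+1$ are a fixed function $\Gamma$ of the control
bits and the signals at time $\tau$.
\end{definition}

The network {\em works in rounds} if the positive times are divided into finite
intervals, called rounds, with the following properties. The output is constant
in every round. In every round, each timer first goes down from a positive value
to one of $-2,-3,-4$, and is then commanded up for the nonempty remainder of the
round. We count time 0 as an extra round. The average output is
$$Y(\tau):=\frac1\tau\sum_{s<\tau}y(s).$$

\begin{lemma}
\label{network}
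From the program for $(r_k)$ one can compute a timer network which works in
rounds, begins $O(\sqrt\tau)$ rounds before time $\tau$, and satisfies
$$\liminf Y(\tau)=\liminf r_k,\qquad\limsup Y(\tau)=\limsup r_k.$$
If all $r_k$ are $0$, then $y$ is always $0$.
\end{lemma}

\subsection{Sampling systems}
The probability of a bit will depend on the type of the sampled subterm, and we
have no control over these types. For this reason we work with intervals of
probabilities.

\begin{definition}[sampling system]
A sampling system has a finite set $V$ of variables. Every $v\in V$ has an
initial bit and a {\bf rule}. The rule is a Boolean function, each argument of
which is labelled by a variable or by the symbol $\coin$.

Let $I=(I_v)_{v\in V}$ be a family of nonempty closed subintervals of $[0,1]$.
Give the arguments of the rule of $v$ independent random values. An argument
labelled $\coin$ is fair, and each argument labelled $w$ is $1$ with some
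probability of its own in $I_w$. We write $F_v(I)$ for the set of resulting
probabilities that the rule returns $1$.

A sequence $I(0),I(1),\ldots$ is a {\bf $\nu$-run} if, for all $v$ and $\tau$,
every point of $I_v(0)$ is within $\nu$ of the initial bit of $v$, and every
point of $I_v(\tau+1)$ is within $\nu8^{-\tau}$ of $F_v(I(\tau))$.
\end{definition}
The set $F_v(I)$ is a closed interval, being a continuous image of a box. When
we write a rule as a formula, every occurrence of a name is a separate argument.
We denote the endpoints of $I_v(\tau)$ by $v^-(\tau)$ and $v^+(\tau)$.

A timer is implemented by the rule
\begin{equation}
\label{timer}
x_i\ \leftarrow\ \text{if }u_i\text{ then }x_i\wedge\coin\wedge\coin
\text{ else }x_i\vee x_i\vee x_i\vee x_i .
\end{equation}
With an exact command, it applies $U(x)=x/4$ or $D(x)=1-(1-x)^4$ to the
probability of $x_i$. Starting from 1, $n$ steps up give $4^{-n}$. After $n-1$
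steps down the probability is at most $1/4$, and after $n$ steps down it exceeds
$1-1/e$. A majority vote detects this change. Two more steps down bring the
probability very close to 1, which prevents errors from accumulating over many
rounds.

\begin{lemma}
\label{simul}
From a timer network that works in rounds one can compute a sampling system with
a variable $y$, and a rational $0<\nu\le10^{-5}$, such that in every $\nu$-run
the numbers $\max\{|p-y(\tau)|: p\in I_y(\tau)\}$ add up to at most $10^{-3}$
over each round. The initial bit of $y$ is $y(0)$.
\end{lemma}

\subsection*{The automaton $\cA'$}
Take the network of Lemma~\ref{network}, and the system and the number $\nu$
that Lemma~\ref{simul} gives for it. Let $M\ge7$ exceed the number of arguments
of every rule, and take $h$ and $j_1$ from Lemma~\ref{wide}. Compute
$H\ge\max\{\ell,\,j_1+h\}$ such that
\begin{equation}
\label{H}
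\varepsilon_j\le\tfrac14\,16^{-j-h}\quad\text{and}\quad
(M+2)\,16^{-j}\le\nu8^{-j}\qquad\text{for all }j\ge H-h.
\end{equation}

The system will make one step for every $h$ levels of depth. Starting it needs
care, because a term does not determine the depth bound under which it was
drawn. For example, the grammar $S\to A$, $A\to SS\mid a$ has the same
structural descriptions for the bounds $2i$ and $2i+1$. A start triggered by
depth may therefore mix terms that have started with terms that have not. We run
three copies of the system with different thresholds, so that at most one is
affected, and take a majority.

Every term $t$ gets a bit $\bit_v(t)$ for each name $v$ in the following table.
In the second row, $w$ ranges over the variables of the system and
$i\in\{0,1,2\}$.
\begin{center}
\begin{tabular}{l|l|l|l}
name $v$&threshold $H_v$&initial bit&rule\\\hline
$\coin$&$H$&$\chi(t_0)$&$\coin\oplus\coin$\\
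$w^i$&$H+ic$&that of $w$&that of $w$, on copy $i$\\
$\eta$&$H$&$1$&$\coin\wedge(\eta\vee\eta)$\\
$z$&$H$&$0$&if $\coin\wedge\eta$ then $\mathrm{maj}(y^0,y^1,y^2)$ else $z$
\end{tabular}
\end{center}
To define $\chi$, list the terms of each type with depth at most $H$ in order of
nondecreasing depth, and give them alternately the values 0 and 1.

If $t$ is not wide, all its bits are 0. Otherwise let $t_0,\ldots,t_{M-1}$ be
its $M$ leftmost subterms of rich type at positions of length $h$.
\begin{itemize}
\item If $\depth(t_0)\le H_v$, then $\bit_v(t)$ is the initial bit of $v$.
\item Otherwise $\bit_v(t)$ is the value of the rule of $v$. Here the $m$-th
argument, for $m=1,2,\ldots$, receives the value $\bit_w(t_m)$, where $w$ is its
label.
\end{itemize}
The bits $\eta$ and $z$ serve to form the running average of the output. Let
$$Z:=\{t\in K(G)\mid\bit_z(t)=1\}.$$

\begin{lemma}
\label{regular}
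One can compute DFTAs for $Z$ and for $K(G)\setminus Z$. The latter, denoted
$\cA'$, is a DCTA of $G$ with respect to $\ell$.
\end{lemma}
\begin{proof}
The {\em record} of a term consists of its type, its bits, and the term itself
if its depth is at most $H+2c$. The {\em summary} of $t$ lists the positions of
$t$ of length at most $h$, with the records of the subterms there. There are
finitely many summaries. The summaries of $s_1,\ldots,s_m$ contain all entries
of the summary of $\sigma(s_1,\ldots,s_m)$ except the record of the root, and
that record can be computed from the other entries. So summaries can serve as
states. Finally, $Z$ contains no term of depth at most $H$, and $H\ge\ell$.
\end{proof}

\section{Error analysis}
\label{analysis}
\subsection{The probabilities of the bits}
For a name $v$ and $j\ge j_0$, consider the probability that $\bit_v(t)=1$ for
$t$ uniform in $\cT_q(j)$. Let $I_v[j]$ be the smallest interval that contains
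these probabilities for all rich $q$. We regard the names other than $\coin$ as
the variables of one sampling system.

\begin{lemma}
\label{step}
Let $v\ne\coin$ and $j>H-h$. Every point of $I_v[j+h]$ is within $\nu8^{-j}$ of
\begin{enumerate}
\item[(i)] the initial bit of $v$, if $j\le H_v$;
\item[(ii)] the interval $F_v(I[j])$, if $j\ge H_v+c$;
\item[(iii)] the convex hull of these two, if $H_v<j<H_v+c$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{average}
Let $H<a\le H+h$. Both endpoints of $I_z[a+\tau h]$ are $Y(\tau)+o(1)$ as
$\tau\to\infty$. If $y$ is always $0$, they are at most $1/100$ for all
$\tau\ge0$.
\end{lemma}

\begin{theorem}
\label{main}
Let $G$ be an expansive CFG. From $\ell$ and a program for a sequence $(r_k)$ of
rationals in $[0,1]$, one can compute a DFTA whose grammar $G'$ is a cover of
$G$ with respect to $\ell$, with $K(G')\subseteq K(G)$ and
$$\liminf_j\err_j(G,G')=\liminf_k r_k,\qquad
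\limsup_j\err_j(G,G')=\limsup_k r_k.$$
If all $r_k$ are $0$, then also $\err_j(G,G')\le1/100$ for all $j$.
\end{theorem}
\begin{proof}
Let $G':=G(\cA')$. Then $\err_j(G,G')=|Z_{[j]}|/|K(G)_{[j]}|$, and the error is
0 for $j\le H$. For $j>H$, it is a weighted mean over the final states $q$, with
weights $N_q(j)$, of the probability that $\bit_z=1$ on $\cT_q(j)$. For rich $q$
this probability lies in $I_z[j]$. For poor $q$ it is 0, because terms of poor
type are not wide. By Lemma~\ref{growth}, the relative weight of the poor states
tends to 0.

Write $j=a+\tau h$ with $H<a\le H+h$. There are finitely many values of $a$, so
Lemma~\ref{average} gives $\err_j(G,G')=Y(\tau)+o(1)$, and it gives the bound
$1/100$ when $y$ is always 0. Lemmas~\ref{network} and~\ref{regular} complete
the proof.
\end{proof}

\subsection{Limits and decision problems}
For any two grammars, $\err_j$ is a computable sequence of rationals in $[0,1]$.
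Theorem~\ref{main} therefore describes all possible pairs of a lower and an
upper limit. In particular:
\begin{corollary}
\label{limits}
Let $G$ be expansive and $\ell\ge1$. The numbers $\lim_j\err_j(G,G')$, for
covers $G'$ of $G$ with respect to $\ell$ whose error converges, are exactly the
limit-computable numbers in $[0,1]$.
\end{corollary}
For instance, $1/\pi$ is a limiting error, and so is $\sum_{n\in W}2^{-n-1}$,
where $W\subseteq\{0,1,\ldots\}$ is the halting set.

\begin{theorem}
\label{decide}
Fix an expansive CFG $G$ and $\ell\ge1$. Let the input be a DCTA of $G$ with
respect to $\ell$, and let $G'$ be its grammar.
\begin{enumerate}
\item[(a)] No algorithm separates the inputs whose error never exceeds $1/100$
and tends to $0$ from those whose error tends to $1$. The property
``$\err_j(G,G')\le1/2$ for all $j$'' is $\Pi^0_1$-complete.
\item[(b)] The properties ``$\err_j(G,G')$ tends to $0$'' and ``$\err_j(G,G')$
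converges'' are $\Pi^0_3$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds follow from the definitions and Cauchy's criterion. For (a),
apply Theorem~\ref{main} with $r_k=1$ if a given Turing machine halts within $k$
steps, and $r_k=0$ otherwise.

For (b), recall that finiteness of recursively enumerable sets is
$\Sigma^0_2$-complete \cite{Rogers}. Hence for every $\Pi^0_3$ set $X$ there is
a decidable relation $R$ such that $x\in X$ if and only if, for every $m$, only
finitely many $s$ satisfy $R(x,m,s)$. Let $\langle m,s\rangle$ be a computable
bijection from pairs of natural numbers to positive integers. Put $r_k:=2^{-m}$
if $k=2\langle m,s\rangle$ and $R(x,m,s)$ holds, and $r_k:=0$ otherwise. Then
$\liminf r_k=0$, and $\limsup r_k=0$ exactly when $x\in X$. By
Theorem~\ref{main}, this reduces $X$ to both properties.
\end{proof}

\subsection{Learned covers and densities}
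The cover in Theorem~\ref{main} is far from minimal. But being a cover is a
symmetric relation, so we can exchange the roles of the two grammars.
\begin{corollary}
\label{learned}
Let $G$ be expansive, let $K(G)$ have a DFTA with $n$ states, and let
$\ell\ge n^2$. Take the grammar $G'$ of Theorem~\ref{main} as the unknown
grammar. Then every minimal DCTA of $G'$ with respect to $\ell$ accepts exactly
$K(G)$.

Consequently, the error between an unknown grammar and the grammar of its
minimal DCTA can converge to any limit-computable number in $[0,1]$. Given the
unknown grammar, it is $\Pi^0_3$-hard to decide whether this error tends to $0$.
\end{corollary}
\begin{proof}
The DFTA of $K(G)$ is a DCTA of $G'$. So a minimal DCTA $\mathcal B$ has at most
$n$ states, and it agrees with $K(G)$ up to depth $\ell$. Suppose they disagree
somewhere, and take a smallest term on which they do. No two inner nodes on one
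path carry the same pair of states, since otherwise we could shorten the term.
Its depth is thus at most $n^2\le\ell$, a contradiction. The rest follows from
the symmetry of $\err_j$ and the proofs above.
\end{proof}
This applies to $LA^\ell$, which returns the grammar of a minimal DCTA. The
error is then the fraction of the learned grammar's structural descriptions that
are ungrammatical.

Finally, let $G$ have the productions $S\to U_1\ldots U_m$ for all arities $m$
of $\sigma$ and all $U_i\in\Sigma\cup\{S\}$. Then $K(G)$ consists of all terms
of positive depth, and $G$ is expansive if $d\ge2$.
\begin{corollary}
\label{density}
Fix $\Sigma$ and the arities of $\sigma$, with $d\ge2$; one terminal is enough.
\begin{enumerate}
\item[(a)] The limits of the fraction of terms with depth at most $j$ that a
DFTA accepts are exactly the limit-computable numbers in $[0,1]$. It is
$\Pi^0_3$-complete whether this fraction tends to $0$, and also whether it
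converges.
\item[(b)] Given a DFTA, one cannot compute the least number of states of a DFTA
whose error against it tends to $0$. It is $\Pi^0_3$-complete whether one state
suffices.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), the fraction of terms that belong to $Z$ is $\err_j(G,G')+o(1)$, and
$Z$ has a DFTA by Lemma~\ref{regular}. For (b), a one-state DFTA accepts $K(G)$
or nothing, so the property is in $\Pi^0_3$. The empty language has error 1
against $G'$ at every depth $j\ge1$. Hence one state suffices for $G'$ exactly
when $\err_j(G,G')$ tends to 0.
\end{proof}

\section{Conclusions and acknowledgments}
A smallest automaton which is exactly right up to a given depth can be learned
from queries. We have shown that its accuracy beyond that depth can have any
lower and upper limit that computability allows, and that a smallest automaton
which is right on almost all deep terms cannot be computed.

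These results concern uniform counting by depth, which is dominated by very
large trees, and we have not tried to keep the automata small. Some assumption
on $G$ is needed, since regular subsets of the structural descriptions of the
usual right-linear grammar for $\Sigma^+$ behave like regular sets of words. We
leave open which nonexpansive grammars satisfy Theorem~\ref{main}.

Several ingredients are borrowed. Restoring unreliable bits by majority votes is
due to von Neumann \cite{vN}. Iterating a polynomial on probabilities by feeding
independent subformulas into a fixed formula is the method of Valiant
\cite{Valiant}. Simulations of machines by real maps that contract their own
errors were developed by Gra\c{c}a, Campagnolo and Buescu \cite{GCB}.

\newpage
\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{growth}}
The {\em crown} of a term is obtained by replacing every topmost subterm of
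branching type with a leaf labelled by that type. The inner nodes of a crown
have types that are not branching.

We claim that a crown of depth at most $j$, where $j\ge1$, has at most
$((d+1)j)^k$ nodes if its inner nodes have at most $k$ different types. This is
clear for a single leaf. Otherwise the type of the root is not branching, so all
nodes of that type lie on one path of at most $j$ inner nodes starting at the
root. At most $dj$ subtrees hang from this path, and each is a crown with at
most $k-1$ types of inner nodes. By induction there are at most
$j+dj((d+1)j)^{k-1}\le((d+1)j)^k$ nodes.

The number of labelled ordered trees is at most exponential in the number of
nodes. Hence there are at most $2^{P(j)}$ crowns of depth at most $j$, for a
suitable polynomial $P$. A term of poor type is its own crown, which proves (a).

For every branching state $e$, fix a term $B_e$ with two holes such that
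$B_e[t,t']$ has type $e$ whenever $t$ and $t'$ do. Let $c_1$ bound the depths of
these terms. Then
\begin{equation}
\label{square}
N_e(j+c_1)\ge N_e(j)^2\qquad\text{for all }j\ge0.
\end{equation}
There are at least two terms of type $e$, because $B_e[t,t]\ne t$. So
$f_e(j)\ge2^{j/c_1-O(1)}$ for large $j$. If $q'$ is below $q$, a fixed context
turns terms of type $q'$ into terms of type $q$. With $c_2$ bounding the depths
of these contexts,
\begin{equation}
\label{below}
N_q(j+c_2)\ge N_{q'}(j)\qquad\text{for all }j\ge0.
\end{equation}
This gives (b) for any rational $\beta$ with $1<\beta<2^{1/c_1}$.

Grouping terms by their crowns, we have
$$N_q(j)=\sum_{C}\prod_{p}N_{e_p}(j-|p|).$$
Here $C$ ranges over the crowns of type $q$ with depth at most $j$, and $p$ over
the positions of $C$ labelled by a branching state $e_p$. The largest summand is
at least $2^{-P(j)}N_q(j)$. By (\ref{square}), the summand of the same crown in
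$N_q(j+c_1)$ is at least its square. For rich $q$ and large $j$, (b) now gives
$$f_q(j+c_1)\ge2f_q(j)-2P(j)\ge\tfrac32f_q(j).$$
Put $c:=2c_1+c_2$. Using this twice, and then (\ref{below}), we get
$f_q(j)\ge2f_q(j-2c_1)\ge2f_{q'}(j-c)$ for large $j$. This is (c).

Finally, let $X$ be a nonterminal which shows that $G$ is expansive. The
structural descriptions of the derivation trees with root $X$ are closed under
$(t,t')\mapsto B[t,t']$ for a fixed term $B$ with two holes, and a fixed context
maps them into $K(G)$. As above, $\log|K(G)_{[j]}|$ grows exponentially. By (a),
not all final states are poor.

\section{Proof of Lemma \ref{wide}}
Take $k\ge3$ with $2^k\ge2M$, and put $h:=kc$. Let $q$ be rich and $j\ge j_0+h$.
If $q'$ is below $q$, we apply Lemma~\ref{growth}(c) once to $q'$ and $k-1$
times to $q$ itself, and obtain $f_{q'}(j-h)\le2^{-k}f_q(j)$.

A top has at most $d^h$ leaves at depth $h$. If fewer than $M$ of them are rich,
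the logarithm of the number of terms in $\cT_q(j)$ with this top is at most
$$M2^{-k}f_q(j)+d^hP(j)\le f_q(j)/2+d^hP(j).$$
Let $n_h$ be the number of tops. The probability of not being wide is at most
$$n_h\,2^{d^hP(j)-f_q(j)/2}\le n_h\,2^{d^hP(j)-\beta^j/2}.$$
This is at most $\varepsilon_j$ from a computable index $j_1$ on.

\section{Proof of Lemma \ref{network}}
We use deterministic counter machines that never halt. Their counters hold
natural numbers and start at 0. In one step, depending on its state and on which
counters are zero, a machine changes state and adds $-1$, $0$ or $1$ to each
counter. Every state has an output bit, and $o_n$ is the output after $n$ steps.
Such machines can compute all computable functions \cite{Minsky}, and can run
several programs simultaneously on disjoint counters.

\paragraph{The counter machine.}
We may assume $r_1=0$. Put $a_k:=\lfloor kr_k\rfloor$. The machine works in
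stages $k=1,2,\ldots$, and $L_k$ denotes the duration of stage $k$. In stage $k$
it runs three programs.
\begin{enumerate}
\item The first repeatedly outputs a block of $a_k$ ones and $k-a_k$ zeros, with
at most a constant number of extra zeros. It does so by moving each of these two
numbers back and forth between two counters.
\item The second records $L_k$, using two counters in alternate stages.
\item The third spends at least $kL_{k-1}$ steps in a nested loop which empties
the counter holding $L_{k-1}$ (if $k\ge2$). It then computes $a_{k+1}$ and
$k+1-a_{k+1}$ in spare counters, which it first clears.
\end{enumerate}
The stage ends with the first block completed after the third program has
finished. If all $r_k$ are 0, the output is always 0.

Since $L_k\ge kL_{k-1}$, we have $L_k\ge k!$ and $L_1+\cdots+L_{k-1}=o(L_k)$.
Put $r(m):=r_k$ when step $m$ belongs to stage $k$, and consider
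$\sum_{m<n}(o_m-r(m))$. A complete block of stage $k$ has length at least $k$
and contributes $O(1)$. If step $n$ belongs to stage $k$, the last incomplete
block contributes $O(k)=o(n)$. So the sum is $o(n)$, and summation by parts
gives
$$W(n):=\frac1{n^2}\sum_{m<n}2m\,o_m=\frac1{n^2}\sum_{m<n}2m\,r(m)+o(1).$$
Up to $o(1)$, the right side is a weighted mean of the $r_k$ in which each fixed
$k$ has vanishing weight. So its accumulation points lie between $\liminf r_k$
and $\limsup r_k$. At the end of stage $k$ it equals $r_k+o(1)$. Hence $W$ and
$(r_k)$ have the same lower and upper limits.

We add a counter which is incremented in every step. After $n$ steps, the
largest counter value is then exactly $n$.

\paragraph{The network.}
There is a timer $\theta_i$ for every counter $i\ge1$, and a reference timer
$\theta_0$. The first round starts at time 1, when all timers equal 1.

Suppose a round starts at time $b$ with all timers positive, and let
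$\Theta:=\max_i\theta_i(b)$. The control holds a delay $w_i\in\{2,3,4\}$ for
every timer. It commands all timers down, so that timer $i$ {\em rings}, that
is, its signal turns to 1, at time $b+\theta_i(b)$. From time
$b+\theta_i(b)+w_i$ on, it commands timer $i$ up. The next round starts five
steps after the last ring, at $b'=b+\Theta+5$. For this the control only has to
remember which timers have rung in this round and how long ago, counting up to
5. So the network works in rounds, and
\begin{equation}
\label{round}
\theta_i(b')=\Theta+5-\theta_i(b)-w_i\ge1.
\end{equation}

Step $n=0,1,\ldots$ of the machine is simulated by two rounds, during which the
control stores the machine's state and outputs $o_n$. We also set $y(0):=o_0$.
At the start of the two rounds, $\theta_i-\theta_0$ is the value $\gamma_i$ of
counter $i$.

In the first round all delays are 3. Timer $i$ rings together with timer 0
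exactly when $\gamma_i=0$. So the control learns the next state and the change
$\Delta_i$ of every counter. By (\ref{round}), the differences become
$-\gamma_i$. In the second round $w_0=3$ and $w_i=3-\Delta_i$, so the
differences become $\gamma_i+\Delta_i$, as required.

By (\ref{round}), the smallest timer is at most 3 at the start of every round.
In both rounds of step $n$, the largest and the smallest starting values differ
by $n$. So step $n$ lasts $2n+O(1)$ time units and starts at time $n^2+O(n)$.
Thus $O(\sqrt\tau)$ rounds begin before time $\tau$. If $\tau$ falls in step
$n$, then $Y(\tau)=W(n)+O(1/n)$, which proves the lemma.

\section{Proof of Lemma \ref{simul}}
The variables are the control bits and the signals $x_i$. Let $m$ be their
number. We write $v(\tau)$ for the value of $v$ in the network, and take $v(0)$
as the initial bit. Put
$$\kappa:=10^{-5}/m,\qquad\nu:=\kappa/m,$$
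and take an odd $L\ge100m/\kappa$. The rule of $x_i$ is (\ref{timer}). The rule
of a control bit takes, for each of the $m$ variables, a majority vote among $L$
arguments labelled by that variable. It then applies the relevant component of
$\Gamma$ to the results.

Fix a $\nu$-run. Let $\delta_v(\tau):=\max\{|p-v(\tau)|:p\in I_v(\tau)\}$. Let
$E(\tau)$ be the sum of these deviations over the control bits, and $X(\tau)$
their sum over the signals. We prove the following statements by induction on
$\tau$. The lemma follows from (I2).
\begin{enumerate}
\item[(I1)] For every timer $\theta$ with signal $x$: if $\theta(\tau)\ge1$ then
$x^+(\tau)\le1.02\cdot4^{-\theta(\tau)}$; if $\theta(\tau)\le0$ then
$x^-(\tau)\ge0.6$; and if $\theta(\tau)\le-2$ then $x^-(\tau)\ge0.99$.
\item[(I2)] $E(\tau)\le(m+1)\kappa$, and $\sum_{s=a}^\tau E(s)\le10^{-3}$
whenever $[a,\tau]$ is contained in two consecutive rounds.
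\end{enumerate}
Both hold for $\tau=0$. Assume they hold up to time $\tau$.

\paragraph{The control.}
Let $s\le\tau$. All deviations at time $s$ are at most $0.4$. In a vote on $v$,
the number of wrong arguments has mean at most $0.4L$ and variance at most
$L\delta_v(s)$. By Chebyshev's inequality, the vote is wrong with probability at
most $100\delta_v(s)/L$. A rule returns the correct bit if all its votes are
correct. Summing over the control bits, we obtain
\begin{equation}
\label{control}
E(s+1)\le\kappa\,(E(s)+X(s))+\kappa8^{-s}.
\end{equation}
Since $E(s)+X(s)\le m$, this gives $E(\tau+1)\le(m+1)\kappa$.

In one round, a timer takes each positive value at most twice, and it is
nonpositive at most five times. By (I1), its deviations in that round, up to
time $\tau$, add up to at most $2\cdot1.02/3+5\cdot0.4<3$. Let $[a,\tau+1]$ be
contained in two consecutive rounds, and put $S:=\sum_{s=a}^{\tau+1}E(s)$.
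Summing (\ref{control}) over $a\le s\le\tau$ and adding $E(a)$ gives
$$S\le(m+1)\kappa+\kappa(S+6m)+2\kappa.$$
Hence $S\le20m\kappa<10^{-3}$. This proves (I2) at time $\tau+1$.

\paragraph{The timers.}
Fix a timer $\theta$ with signal $x$. Let $\Phi_s$ be $U$ or $D$, according to
whether the network commands it up or down at time $s$. The argument of
(\ref{timer}) that samples the command is wrong with probability at most $E(s)$.
Since $U$ and $D$ are increasing and $U(p)\le D(p)\le4p$,
\begin{align}
x^-(s+1)&\ge(1-E(s))\,\Phi_s(x^-(s))-\nu8^{-s},\label{lower}\\
x^+(s+1)&\le\begin{cases}
(1+16E(s))\,x^+(s)/4+\nu8^{-s}&\text{if }\Phi_s=U,\\
4x^+(s)+\nu8^{-s}&\text{if }\Phi_s=D.
\end{cases}\label{upper}
\end{align}
Let $a\le\tau$ be the last time at which the timer is commanded up from a
nonpositive value; time 0 is such a time. Then $\theta(a)\le-2$, so
$x^-(a)\ge0.99$. Every round contains such a time, so $[a,\tau]$ is contained in
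two consecutive rounds and $\sum_{s=a}^\tau E(s)\le10^{-3}$. We distinguish
three cases.
\begin{enumerate}
\item $\theta(\tau+1)\ge1$. The timer is positive at the times
$a+1,\ldots,\tau+1$. Put $\rho(a):=1$, and $\rho(s):=4^{\theta(s)}x^+(s)$ for
$s>a$. From (\ref{upper}) and $\theta(s+1)\le s+1$ we get
$$\rho(s+1)\le(1+16E(s))\,\rho(s)+4\nu2^{-s}\qquad(a\le s\le\tau).$$
Thus $\rho(\tau+1)\le e^{0.016}(1+8\nu)<1.02$.

\item $\theta(\tau+1)=0$. Since time $a$, the timer has gone up $n$ times and
then down $n$ times, for some $n\ge1$. Put $\xi(a):=1$ and
$\xi(s+1):=\Phi_s(\xi(s))$. Then $\xi(s+1)\ge4^{-s-1}$, and
$$\xi(\tau+1)=1-(1-4^{-n})^{4^n}\ge1-1/e.$$
The maps $U$ and $D$ are concave and vanish at 0, so
$\Phi_s(\lambda p)\ge\lambda\Phi_s(p)$ for $0\le\lambda\le1$. By (\ref{lower}),
$x^-(s)\ge\lambda\xi(s)$ therefore implies
$$x^-(s+1)\ge(\lambda-E(s)-4\nu2^{-s})\,\xi(s+1).$$
Starting from $\lambda=0.99$, we lose at most $10^{-3}+8\nu$ in total. Hence
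$x^-(\tau+1)\ge0.98\,(1-1/e)>0.6$.

\item $\theta(\tau+1)\le-1$. The last step was down from a nonpositive value, so
(\ref{lower}) gives $x^-(\tau+1)\ge D(0.6)-0.002>0.97$. If
$\theta(\tau+1)\le-2$, the step before was of the same kind. Then
$x^-(\tau)>0.97$ and $x^-(\tau+1)\ge D(0.97)-0.002>0.99$.
\end{enumerate}
This proves (I1) at time $\tau+1$.

\section{Proof of Lemma \ref{step}}
Let $j>H-h$, let $q$ be rich, and let $t$ be uniform in $\cT_q(j+h)$. By
Lemma~\ref{wide}, $t$ fails to be wide with probability at most
$\varepsilon_{j+h}\le\varepsilon_j$. By $(*)$, conditionally on a wide top, the
subterms $t_0,\ldots,t_{M-1}$ are independent, and each is uniform in a set
$\cT_{q'}(j)$ with $q'$ rich.

We first show that the coins are nearly fair. Let $b_j$ be the maximum, over
rich $q'$, of the absolute value of the mean of $(-1)^{\bit_\coin}$ on
$\cT_{q'}(j)$. The terms of $\cT_{q'}(j)$ with depth at most $H$ form an initial
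segment of the list that defines $\chi$. So the sum of $(-1)^\chi$ over them is
0 or 1. Given a wide top, the event $\depth(t_0)\le H$ thus contributes at most
$2^{-\beta^j}\le\varepsilon_j$ to the absolute value of the mean of
$(-1)^{\bit_\coin(t)}$. The opposite event is impossible if $j\le H$, and
otherwise contributes at most $b_j^2$, by independence. Therefore
$$b_{j+h}\le2\varepsilon_j\quad\text{if }H-h<j\le H,\qquad
b_{j+h}\le2\varepsilon_j+b_j^2\quad\text{if }j>H.$$
By (\ref{H}) and $H\ge h$, induction gives $b_j\le16^{-j}$ for all $j>H$.

Now let $v\ne\coin$. Given a wide top, the probability that $\bit_v(t)=1$ is
$\alpha\iota+(1-\alpha)p$. Here $\iota$ is the initial bit, $\alpha$ is the
probability that $\depth(t_0)\le H_v$, and $p$ is the probability that the rule
returns 1. We have used the fact that the rule does not read $t_0$.

If $j\le H_v$, then $\alpha=1$. If $j\ge H_v+c$ and $t_0$ has type $q'$, then
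Lemma~\ref{growth} gives
$$\alpha\le N_{q'}(j-c)/N_{q'}(j)\le2^{-f_{q'}(j)/2}\le\varepsilon_j.$$
The arguments of the rule are read from different subterms, so they are
independent. If $j>H_v$, making the coins fair changes $p$ by at most
$Mb_j\le M16^{-j}$ and moves it into $F_v(I[j])$.

In each of the three cases the target set is an interval, so we may average over
the wide tops. Allowing for the terms that are not wide, the total deviation is
at most $2\varepsilon_j+M16^{-j}\le\nu8^{-j}$, by (\ref{H}). This holds for all
rich $q$, and hence for all points of $I_v[j+h]$.

\section{Proof of Lemma \ref{average}}
In this proof, $v^\pm(\tau)$ are the endpoints of $I_v[a+\tau h]$. By
Lemma~\ref{step}(i), for $\tau=0$ they are within $\nu$ of the initial bits.

\paragraph{The three copies.}
Consider copy $i$, and apply Lemma~\ref{step}. If $a\ge H+(i+1)c$, its intervals
at the depths $a,a+h,a+2h,\ldots$ form a $\nu$-run. If $a\le H+ic$, its
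intervals at the depths $a+h,a+2h,\ldots$ form a $\nu$-run, because
$a+h>H+3c$. The remaining case $H+ic<a<H+(i+1)c$ occurs for at most one $i$.

So at least two copies follow the network as in Lemma~\ref{simul}, each with a
delay of 0 or 1. The output $y$ is constant in every round, and $O(\sqrt\tau)$
rounds begin before time $\tau$. Hence there are numbers $\lambda(\tau)\ge0$
with
$$\sum_{s<\tau}\lambda(s)=O(\sqrt\tau)$$
such that a majority of samples of $y^0,y^1,y^2$ at depth $a+\tau h$ differs
from $y(\tau)$ with probability at most $\lambda(\tau)$. If $y$ is always 0, we
can take $\lambda(\tau)\le0.002$ for all $\tau$.

\paragraph{The bit $\eta$.}
Let $\psi(p):=p-p^2/2$, which is increasing on $[0,1]$. The rule of $\eta$ is
monotone and its initial bit is 1. So Lemma~\ref{step} gives
\begin{align*}
\eta^-(\tau+1)&\ge\psi(\eta^-(\tau))-\nu8^{-\tau}\qquad(\tau\ge0),\\
\eta^+(\tau+1)&\le\psi(\eta^+(\tau))+\nu8^{-\tau}\qquad(\tau\ge1).
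\end{align*}
For real $m\ge2$ we have
$$\psi(2/m)=\frac2{m+1}-\frac2{m^2(m+1)}=\frac2{m+1+1/(m-1)}.$$
By the first expression and $\nu\le10^{-5}$, induction gives
$\eta^+(\tau)\le2/(\tau+1)$ for $\tau\ge1$.

For the lower bound, put $m_0:=3$ and $m_{\tau+1}:=m_\tau+1+2/(m_\tau-1)$. Then
$\tau+3\le m_\tau\le2\tau+3$ and $m_\tau=\tau+O(\log\tau)$. By the second
expression,
$$\psi(2/m_\tau)-2/m_{\tau+1}\ge2/(2\tau+5)^3\ge\nu8^{-\tau}.$$
So $\eta^-(\tau)\ge2/m_\tau$ by induction. Altogether,
$\eta^\pm(\tau)=(2+o(1))/(\tau+1)$.

\paragraph{The bit $z$.}
Every point of $F_z(I[a+\tau h])$ has the form $\pi\mu+(1-\pi)\zeta$, where
$$\pi=\frac{1+o(1)}{\tau+1},\qquad|\mu-y(\tau)|\le\lambda(\tau),\qquad
z^-(\tau)\le\zeta\le z^+(\tau).$$
For $\tau\ge1$, Lemma~\ref{step}(ii) therefore gives
\begin{align*}
(\tau+1)\,z^+(\tau+1)&\le\tau z^+(\tau)+y(\tau)+\lambda(\tau)+o(1),\\
(\tau+1)\,z^-(\tau+1)&\ge\tau z^-(\tau)+y(\tau)-\lambda(\tau)-o(1).
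\end{align*}
Summing and dividing by $\tau$, we obtain
$Y(\tau)-o(1)\le z^-(\tau)\le z^+(\tau)\le Y(\tau)+o(1)$.

Finally, suppose that $y$ is always 0. The initial bit of $z$ is 0, so
$z^+(0)\le\nu$, and Lemma~\ref{step}(ii) and (iii) give
$$z^+(\tau+1)\le\max\{z^+(\tau),\,0.002\}+\nu8^{-\tau}\qquad(\tau\ge0).$$
Hence $z^+(\tau)\le0.002+2\nu<1/100$ for all $\tau$.

\end{document}
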